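# Bounded Multicovering Is Hard to Approximate Within $k-b+1-(\log m)^{-1+\varepsilon}$ for Almost All $k-b$, Unless NP Has Subexponential Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the problem $ILP(k,b)$, one chooses the fewest 0–1 variables that satisfy $m$ covering inequalities, each having at most $k$ variables and a right-hand side of at least $b$. Peleg, Schechtman, and Wool beat the ratio $k-b+1$ by an inverse power of $m$. Halperin's semidefinite algorithm beats it by $\Omega(\log\log m/\log m)$.

We show that the exponent of $\log m$ in the latter bound is optimal whenever $k-b+1$ is a product of three integers, each at least 4. Such integers have density one. For these parameters and every $\varepsilon>0$, no polynomial-time algorithm has ratio $k-b+1-(\log m)^{-1+\varepsilon}$ unless NP has subexponential algorithms. Under this assumption, the saving of $\Omega(1/\sqrt{\log m})$ known for Vertex Cover in graphs therefore does not extend to all uniform hypergraphs. The main tool is a new transportation inequality for a small family of subsets of the Boolean cube.

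**Key Words.** Multicovering, Hypergraph vertex cover, Hardness of approximation, Transportation inequalities.

## 1. Introduction

**1.1. The Problem.** An instance of $ILP(k,b)$ is a program

$$\min\Big\{\sum_{j=1}^n x_j \;:\; Ax\ge \mathbf b,\ x\in\{0,1\}^n\Big\}.$$

Here $A$ is a 0–1 matrix with $m$ rows and at most $k$ ones per row, and every entry of the integer vector $\mathbf b$ is at least $b$. Both $k$ and $b$ are fixed. The case $b=1$ is Vertex Cover in hypergraphs whose edges have at most $k$ vertices.

The ratio $k-b+1$ is easy to achieve. We say that an algorithm *saves* $s(m)$ if its ratio is at most $k-b+1-s(m)$ for all large $m$. Our question is how much can be saved in polynomial time.

**1.2. Related Work.** Peleg, Schechtman, and Wool [PSW] used randomized rounding to save $\Omega(m^{-1/(k-b+1)})$, and conjectured that no positive constant can be saved. They also gave reductions in both directions between $ILP(k,b)$ and $ILP(k-b+1,1)$. Later results based on linear programming appear in [SS] and [GESH].

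Semidefinite programming saves much more. For edges of size at most $k$ and maximum degree $\Delta$, Halperin [Hal] obtained the ratio
$$k-(1-o(1))\,\frac{k(k-1)\ln\ln\Delta}{\ln\Delta}.$$
By Proposition 3.1 of [PSW], this saves $\Omega(\log\log m/\log m)$ for $ILP(k,b)$ whenever $k>b$. For graphs, Karakostas [Kar] improved the saving to $\Omega(1/\sqrt{\log m})$, using the method of Arora, Rao, and Vazirani [ARV].

On the negative side, Dinur, Guruswami, Khot, and Regev [DGKR] proved that the ratio $k-1-\varepsilon$ is NP-hard for $ILP(k,1)$. Khot and Regev [KR] obtained $k-\varepsilon$ from the Unique Games Conjecture. Recent preprints prove NP-hardness of $k-\varepsilon$ for $k\ge4$ [KM] and for $k=2$ [O1], as well as the Unique Games Conjecture itself [O2]. These settle the conjecture of [PSW], but they concern constant savings. We know of no earlier hardness result that excludes a saving of $1/\sqrt{\log m}$ for any fixed $k$.

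**1.3. New Results.** Call an integer *admissible* if it is a product of three integers, each at least 4. Every multiple of 16 from 64 on is admissible. So is every integer with at least six prime factors, counted with multiplicity. Hence the admissible integers have natural density one.

Suppose that $k-b+1$ is admissible. We prove that if a polynomial-time algorithm saves $(\log m)^{-1+\varepsilon}$ for some $\varepsilon>0$, then SAT instances of size $\nu$ can be solved in time $2^{O(\nu^\gamma)}$ for every $\gamma>0$ (Theorem 5.2). The same holds for randomized algorithms. Unless NP has randomized subexponential algorithms, the best ratio for these parameters is therefore

$$k-b+1-(\log m)^{-1+o(1)}.$$

The proof is a reduction from the Bipartite Expansion problem of Khot and Saket [KS]. Their theorem is the only hardness result that we use.

## 2. Preliminaries

**2.1. Definitions and Notation.** We write $\log$ for the binary logarithm and $[t]$ for $\{1,\dots,t\}$. Random choices are uniform and independent unless stated otherwise. The *density* of a subset of a finite set is its uniform measure.

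An instance of the promise problem $BE(\zeta,\beta)$ is a bipartite graph $G$ with sides $X$ and $Y$. We write $\Gamma(S)$ for the neighborhood of $S\subseteq X$. The two cases are:

- YES: some $X^*\subseteq X$ of density at least $\beta$ has $\Gamma(X^*)$ of density at most $\zeta$.
- NO: every $S\subseteq X$ of density at least $\zeta\beta$ has $\Gamma(S)$ of density at least $1-\zeta$.

The result of Khot and Saket is usually quoted as excluding polynomial-time algorithms for this problem. We need the reduction behind that statement.

**THEOREM 2.1 [KS].** *For all $\zeta,\gamma>0$ there are a constant $\beta>0$ and a deterministic reduction from SAT to $BE(\zeta,\beta)$ that runs in time $2^{O(\nu^\gamma)}$ on formulas of size $\nu$.*

A relation between two finite sets is *$\eta$-joining* if any two subsets of density greater than $\eta$, one on each side, contain a related pair.

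**2.2. Technical Lemmas.**

**LEMMA 2.2.** *If a relation is $\eta$-joining, then the entrywise relation on $w$-tuples is $w\eta$-joining.*

*Proof.* Take a set of $w$-tuples of density greater than $w\eta$. The first entries whose sections have density greater than $(w-1)\eta$ form a set of density greater than $\eta$. Choose such an entry on each side so that the two are related, and apply induction to their sections. □

**LEMMA 2.3.** *Let $Z_0,\dots,Z_4$ be independent and identically distributed in an interval $[z,4z]$, where $z>0$. Then*
$$\mathbb E Z_0\cdot\mathbb E\big[1/\max(Z_1,\dots,Z_4)\big]\le1.$$

*Proof.* By symmetry, the left side is the expectation of $\frac15\sum_i Z_i/\max_{j\ne i}Z_j$. Let $\rho\in[1,4]$ be the ratio of the largest value to the second largest. The sum is at most $\rho+4/\rho\le5$. □

## 3. Structural Properties of Bipartite Expansion

**3.1. Amplification.** From $G$ we build a set $\mathcal A$ of *atoms*, a set $\mathcal U$ of *units*, and a relation $\to$ from atoms to units. A truth assignment to the atoms and units is *closed* if, whenever $\mathsf a$ is true and $\mathsf a\to\mathsf u$, the unit $\mathsf u$ is true.

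**PROPOSITION 3.1.** *For all positive integers $L,C$ there is a $\zeta>0$ such that the following holds for every $\beta>0$ and all sufficiently large $q$. Given an instance $G$ of $BE(\zeta,\beta)$, one can define atoms and units, each a tuple of $O(\log q)$ vertices, and a polynomial-time relation $\to$ with these properties.*

1. *In the YES case there is a closed assignment in which the true atoms have density $p\in[q^{-1-1/L},q^{-1}]$ and the true units have density at most $q^{-1+1/L}$.*
2. *In the NO case the relation is $q^{-C}$-joining.*

*Proof.* Let $\theta=1/(2L)$. Choose $K$ large in terms of $L$, and then $\zeta<1/4$ small in terms of $K,L,C$. Put
$$r=\Big\lceil\frac{\log q}{\log(K/2)}\Big\rceil,\qquad d=\lfloor1/\beta\rfloor,\qquad H=\lceil(2C+1)\log q\rceil .$$
Replicating all vertices of $X$ equally preserves both cases, so we may assume $|X|\ge K/\beta$.

Let $\mathcal A=X^{rd}$ and $\mathcal U=(X^4)^{rd}\times Y^H$. A position of an atom holding $x$ may be matched to a position of a unit holding either $x$ or a neighbor of $x$. We write $\mathsf a\to\mathsf u$ if some matching leaves at most $\theta r$ positions of $\mathsf a$ unmatched.

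*The YES case.* Shrink $X^*$ to a set of density between $\beta/K$ and $2\beta/K$. Divide the positions of an atom into $r$ groups of size $d$. Declare the atom true if each group contains a member of $X^*$. One group does so with probability between $1/(4K)$ and $2/K$. Thus $(4K)^{-r}\le p\le(2/K)^r$, which gives the required range when $K$ and $q$ are large.

Declare a unit true if at least $(1-\theta)r$ of its entries lie in $X^*\cup\Gamma(X^*)$. This assignment is closed. The expected number of such entries in a random unit is at most $8r/K+H\zeta\le9r/K$. Hence, for large $K$, a random unit is true with probability at most
$$(18e/K)^{(1-\theta)r}\le q^{-1+1/L}.$$

*The NO case.* Let $B\subseteq\mathcal U$ have density greater than $q^{-C}$. We reveal a random atom $(x_1,\dots,x_{rd})$ one entry at a time, and build a member of $B$ as we go. For the analysis, give the unit infinitely many $Y$-positions, with membership in $B$ depending only on the first $H$ of them.

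At any moment, let $\alpha>0$ be the density of $B$ conditioned on the entries fixed so far. Let $\kappa$ be the number of $Y$-positions fixed so far, and put $\Phi=2^\kappa/\alpha$.

At step $i$, each value of the $i$th quadruple gives a new conditional density. Let $\alpha^*$ be the largest of these. Let $\alpha(x)$ be the largest among quadruples containing $x$.

- If $\alpha(x_i)\ge\alpha^*/4$, fix the best quadruple containing $x_i$.
- Otherwise, fix a quadruple attaining $\alpha^*$. As long as some value of the next $Y$-position at least doubles the density, fix such a value. Make these choices by a rule that ignores $x_i$. When this stops, let $Y'$ consist of the values of the next $Y$-position that retain at least half the density. Since no value doubles it, $Y'$ has density at least $1/4$. Fix this position to a neighbor of $x_i$ in $Y'$. If there is none, use any member of $Y'$ and call step $i$ *lost*.

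In both cases the new value of $\Phi$ is at most $2^\kappa Z(x_i)$, where $\kappa$ is the old count and
$$Z(x)=1/\max\{\alpha(x),\alpha^*/4\}\in[1/\alpha^*,4/\alpha^*].$$
For a random quadruple $(x'_1,\dots,x'_4)$, the old density satisfies
$$\alpha\le\mathbb E\min_j\alpha(x'_j)\le\mathbb E\big[1/\max_jZ(x'_j)\big].$$
Lemma 2.3 gives $\mathbb EZ\le1/\alpha$, so the expectation of $\Phi$ does not increase. Since $\Phi\ge2^\kappa$, we use more than $H$ positions with probability at most $2^{-H}q^C\le q^{-C-1}$.

The vertices with no neighbor in $Y'$ have a neighborhood of density at most $3/4$. They therefore have density less than $\zeta\beta$. The set $Y'$ is determined before $x_i$ is revealed, so each step is lost with conditional probability at most $\zeta\beta$. For small $\zeta$, more than $\theta r$ steps are lost with probability at most $(e\zeta/\theta)^{\theta r}\le q^{-C-1}$.

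If neither failure occurs, the partial unit extends to a member of $B$ related to the atom. Thus the atoms related to no member of $B$ have density at most $2q^{-C-1}\le q^{-C}$. □

**3.2. Decks and Reserves.** Fix $k$ and $L\ge10$, and apply Proposition 3.1 with $C=(k+13)L$. Let $q$ be a large power of two, and put
$$\ell=L\log q,\qquad \Omega=\{0,1\}^\ell,\qquad t=q^{L+3}.$$
We divide a point of $\Omega$ into $L$ consecutive *blocks* of $\log q$ bits.

A *card* consists of $L$ *gate* atoms and $L$ *rows* of $q$ atoms each. The positions in a row are indexed by $\{0,1\}^{\log q}$. Under an assignment, the card *fires at* $x\in\Omega$ if its gate atoms are all true and, for each $i$, the only true position of row $i$ is the $i$th block of $x$.

A *deck* is a sequence of $t$ cards. If card $j$ is the first to fire, and it fires at $x$, then the *pointer* of the deck is $(j,x)\in[t]\times\Omega$. If no card fires, the deck has no pointer.

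For $0\le j\le L$, a *request of level $j$* of a card is a tuple in $\mathcal A^{L+jk}$. It lists the gate atoms and then, for each of the first $j$ rows, a group of atoms taken from $k$ distinct positions of that row. There are at most $q^{kL}$ ways to choose the positions. For each fixed choice, the request of a random card is uniformly distributed.

A *voucher of level $j$* is a tuple in $\mathcal U^{L+jk}$. It is *true* if its first $L$ entries are true and each of its $j$ groups has a true entry. It *serves* a request if the two are related entrywise.

A *reserve* is a sequence of vouchers, with $q^{5+j}$ places of level $j$ for each $0\le j\le L$. The total number of places is $g\le2q^{L+5}$.

A *list* assigns to each of the $g$ places either a blank or a tuple of atoms of the appropriate length. A reserve *serves* the list if every nonblank entry is served by the voucher in the same place. A list, or a part of one, is *drawn from* a deck if its nonblank entries are requests of distinct cards of the deck.

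**PROPOSITION 3.2.** *In the NO case, let $S$ be a set of reserves of density $\alpha\ge q^{-L}/2$. With probability at least $1-q^{-9L}$ over a random deck, every list drawn from the deck is served by some member of $S$.*

*Proof.* Let $\mathcal F$ be the family of all lists served by no member of $S$. Choose a random deck and an independent random reserve $W=(W_1,\dots,W_g)$. For $0\le i\le g$, let $E_i$ be the following event: some list in $\mathcal F$ has its first $i$ entries served by $W_1,\dots,W_i$ and its remaining entries drawn from the deck.

We must bound $\mathbb P(E_0)$. The event $E_0$ does not depend on $W$, while $E_g$ implies $W\notin S$. Therefore
$$\alpha\,\mathbb P(E_0)\le\sum_{i=1}^g\mathbb P(E_{i-1}\setminus E_i).\tag{1}$$

Fix $i$, and put $\eta=(k+1)Lq^{-C}$. Consider the lists in $\mathcal F$ whose first $i-1$ entries are served by $W_1,\dots,W_{i-1}$ and whose last $g-i$ entries are drawn from the deck. Let $\Lambda$ be the set of their nonblank $i$th entries. Define $\Lambda_j\subseteq\Lambda$ in the same way, with card $j$ removed from the deck.

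Suppose that $E_{i-1}$ holds and $E_i$ does not. The $i$th entry of a list witnessing $E_{i-1}$ is then nonblank. It is a request of some card $j$, and it lies in $\Lambda_j$. There are two possibilities.

- The set $\Lambda_j$ has density at most $\eta$. Since $\Lambda_j$ is independent of card $j$, this happens for some card and some request with probability at most $tq^{kL}\eta$.
- The set $\Lambda$ has density greater than $\eta$. As $E_i$ fails, $W_i$ serves no member of $\Lambda$. Since $W_i$ is independent of $\Lambda$, Lemma 2.2 bounds the probability of this by $\eta$.

By (1), $\mathbb P(E_0)\le g(tq^{kL}+1)\eta/\alpha=O(q^{8-10L})$. This is at most $q^{-9L}$ for large $q$. □

## 4. An Inequality Concerning Dense Families of Sets

This section does not involve the graph $G$, and $\ell,t\ge1$ are arbitrary.

A *prefix cube of depth $j$* in $\Omega=\{0,1\}^\ell$ is obtained by fixing the first $j$ bits. For nonempty $U\subseteq\Omega$, let $\|U\|$ be the density of the smallest prefix cube containing $U$, and let $\|\emptyset\|=0$. We identify a sequence $U=(U_1,\dots,U_t)$ of subsets of $\Omega$ with a subset of $[t]\times\Omega$. Its *cost* is $\|U\|=\sum_j\|U_j\|$.

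Fix an integer $M\ge4$. An *affine coloring* is a function $\chi(x)=\xi_0+\sum_{i=1}^\ell\xi_ix_i$ from $\Omega$ to $\mathbb Z_M$. We generate a random partition of $\Omega$ into $M$ parts, possibly empty, as follows.

1. Choose a pair $(j,i)$ with $1\le j\le\ell$ and $0\le i\le j$, and a prefix cube $U_1$ of depth $j$.
2. If $i=0$, let $U_2$ be the sibling of $U_1$, obtained by flipping bit $j$. Otherwise let $U_2$ be the half of $\Omega$ on which bit $i$ differs from its value on $U_1$. Let $U_3=\Omega\setminus(U_1\cup U_2)$. We call $(U_1,U_2,U_3)$ a *split of type $(j,i)$*.
3. Choose an affine coloring $\chi$ and three bijections $\pi_1,\pi_2,\pi_3:[M]\to\mathbb Z_M$. For $v\in[M]$, put
$$A^v=\bigcup_{s=1}^3\{x\in U_s:\chi(x)=\pi_s(v)\}.$$

The parts are exchangeable. Let $\mu$ be the law of one part, and let $\mu_c$ be the law of the union of $c$ parts. Each point lies in a $\mu$-random set with probability exactly $1/M$. Moreover, $\mu$ is the image of the uniform distribution on a set of only $2^{O(\ell)}$ *seeds*.

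**THEOREM 4.1.** *For every $M\ge4$ there is a constant $K_M$ with the following property. Let $2\le c\le M$, and let $S$ be a subset of the support of $\mu^t$ of measure $\alpha>0$. If $D$ has law $\mu_c^{\,t}$, then*
$$\mathbb E\min_{A^1,\dots,A^c\in S}\big\|D\setminus(A^1\cup\dots\cup A^c)\big\|\le K_M\,\ell^5\ln(1/\alpha)+t2^{-\ell}.$$

Ordinary concentration in product spaces gives a bound of order $\sqrt{t\ln(1/\alpha)}$. Removing the factor $\sqrt t$ is what leads to the exponent $1$, rather than $1/2$, in our main result. The proof rests on the following variance bound. Constants in this section depend only on $M$.

**LEMMA 4.2.** *Let $2\le c\le M$, and let $f_1,\dots,f_c$ map subsets of $\Omega$ to $[0,1]$. Define*
$$\psi(D)=\min_{A^1,\dots,A^c}\Big\{\sum_vf_v(A^v)+\big\|D\setminus\textstyle\bigcup_vA^v\big\|\Big\},\qquad \Delta=\displaystyle\sum_v\mathbb E_\mu f_v-\mathbb E_{\mu_c}\psi .$$
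*Then $\Delta\ge0$, and $\sum_v\operatorname{Var}_\mu f_v=O\big(\ell^5(\Delta+2^{-\ell})\big)$.*

*Proof.* The *slack* of a partition is
$$\sum_{v\le c}f_v(A^v)-\psi(A^1\cup\dots\cup A^c).$$
It lies in $[0,c]$, and its mean is $\Delta$. Given $\chi$ and a split, let $\sigma$ be the largest slack over the $(M!)^3$ choices of bijections. There are at most $2\ell^2$ types of split. So, conditioned on any one type,
$$\mathbb E\sigma=O(\ell^2\Delta)\quad\text{and}\quad\mathbb E\sigma^2=O(\ell^2\Delta).\tag{2}$$

By symmetry it suffices to treat $f_1$. For any function $\chi:\Omega\to\mathbb Z_M$, put $\varphi(\chi)=f_1(\chi^{-1}(0))$. Given an affine $\chi$ and a split, put
$$F(u_1,u_2,u_3)=\varphi\big(\chi-u_1\mathbf 1_{U_1}-u_2\mathbf 1_{U_2}-u_3\mathbf 1_{U_3}\big).$$
This is the value of $f_1$ on the set that takes color $u_s$ from $U_s$. Define $F'$ in the same way from $f_2$.

*Step 1: $F$ is nearly additive.* Let $u\ne u'$, and let $\mathbf w,\mathbf w'\in\mathbb Z_M^2$ differ in both coordinates. Some partition gives the colors $(u,\mathbf w)$ to part 1 and $(u',\mathbf w')$ to part 2. Exchanging $u$ and $u'$ changes neither the other parts nor the union of the first $c$ parts, because $c\ge2$. Both partitions have slack in $[0,\sigma]$, so
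$$\big|[F(u,\mathbf w)-F(u',\mathbf w)]-[F'(u,\mathbf w')-F'(u',\mathbf w')]\big|\le\sigma.$$
Given any two values of $\mathbf w$, we can choose $\mathbf w'$ differing from both in each coordinate. The same argument applies to each of the three arguments of $F$. We conclude:

(A) The effect on $F$ of a given change in one argument varies by at most $2\sigma$ as the other two arguments vary.

Next take a partition in which part 1 has colors $(u,0,0)$. Replacing this part by the set with colors $(u',0,0)$ uncovers only points of $U_1$. If $U_1$ has depth $j$, the definition of $\psi$ gives
$$F(u,0,0)-F(u',0,0)\le2^{-j}+\sigma.\tag{3}$$

*Step 2: the contribution of a cube.* For an affine $\chi$ and a prefix cube $P$, define
$$h(\chi,P)=\varphi(\chi)-\mathbb E_u\,\varphi(\chi-u\mathbf 1_P).$$
We have $h(\chi-u,U_1)=F(u,u,u)-\mathbb E_wF(w,u,u)$. By (A),
$$h(\chi-u,U_1)=F(u,0,0)-\mathbb E_wF(w,0,0)+O(\sigma).\tag{4}$$

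Let $\chi$ be a random affine coloring and $P$ a random prefix cube of depth $j$. Let $\chi'$ be random among the affine colorings that agree with $\chi$ on $P$. We claim that each of the following has expectation $O(\ell^3\Delta)$:

- (a) $\max\{0,|h(\chi,P)|-2^{-j}\}$;
- (b) $|\mathbb E_u\,h(\chi-u,P)|$;
- (c) $|h(\chi,P)-h(\chi',P)|$;
- (d) $|h(\chi,P)-h(\chi,P_0)-h(\chi,P_1)|$, where $j<\ell$ and $P_0,P_1$ are the two prefix cubes of depth $j+1$ in $P$.

For $j=0$ the first three vanish. For $j\ge1$, claim (a) follows from (3), and claim (b) follows by averaging (4) over $u$. In both cases we then use (2).

For (c), let $H_i$ be the half of $\Omega$ on which bit $i$ differs from its value on $P$. We obtain $\chi'$ from $\chi$ by subtracting independent random multiples of $\mathbf 1_{H_1},\dots,\mathbf 1_{H_j}$ in turn. Every intermediate coloring is uniform and independent of $P$. By (A), applied to the split of type $(j,i)$ with $U_1=P$, the $i$th subtraction changes $h$ by at most $2\sigma$. Now sum over $i$ and use (2).

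For (d), use the split of type $(j+1,0)$ whose first two sets are $P_0$ and $P_1$. By (A),
$$F(0,0,0)-F(u,u,0)=[F(0,0,0)-F(u,0,0)]+[F(0,0,0)-F(0,u,0)]+O(\sigma).$$
Averaging over $u$ proves the claim.

*Step 3: the contributions are small.* We modify $h(\cdot,P)$ in three stages. First truncate it to $[-2^{-j},2^{-j}]$. Then take its conditional expectation given the restriction $\chi|_P$. Finally subtract its average over the shifts $\chi\mapsto\chi-u$.

The result $\tilde h(\chi,P)$ depends only on $\chi|_P$, has mean zero over shifts, and is at most $2^{1-j}$ in absolute value. By (a), (c), and (b), at every depth
$$\mathbb E|h-\tilde h|=O(\ell^3\Delta).\tag{5}$$

For $P$ of depth $j<\ell$, put
$$\rho(\chi,P)=\tilde h(\chi,P)-\tilde h(\chi,P_0)-\tilde h(\chi,P_1).$$
At depth $\ell$, put $\rho=\tilde h$. Then $|\rho|\le4\cdot2^{-j}$. For $j<\ell$, claim (d) and (5) give $\mathbb E|\rho|=O(\ell^3\Delta)$. There are $2^j$ cubes of depth $j$, so for every $j\le\ell$,
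$$\sum_{P\text{ of depth }j}\mathbb E_\chi\,\rho(\chi,P)^2=O(\ell^3\Delta+2^{-\ell}).\tag{6}$$

The variables $\rho(\chi,P)$ of a fixed depth $j$ are orthogonal. To see this, condition on $\xi_{j+1},\dots,\xi_\ell$. If $P$ has prefix $y$, then $\rho(\chi,P)$ is a mean-zero function of the offset $\xi_0+\sum_{i\le j}\xi_iy_i$. The offsets of two different prefixes are independent and uniform.

For any prefix cube $Q$, the value $\tilde h(\chi,Q)$ is the sum of $\rho(\chi,P)$ over all prefix cubes $P\subseteq Q$. Apply orthogonality and (6) within each depth, and the Cauchy–Schwarz inequality across depths. Together with (5) and the bound $|h-\tilde h|\le3$, this gives, for random $Q$ of any given depth,
$$\mathbb E\,h(\chi,Q)^2=O(\Delta'),\qquad\text{where }\Delta'=\ell^5(\Delta+2^{-\ell}).\tag{7}$$

*Step 4: the variance.* For affine $\chi$, write $\varphi(\chi)=\bar\varphi(\chi)+h(\chi,\Omega)$. Here $\bar\varphi(\chi)=\mathbb E_u\varphi(\chi-u)$ depends only on $\xi_1,\dots,\xi_\ell$. For a split of type $(i,i)$, property (A) gives
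$$\bar\varphi(\chi-w\mathbf 1_{U_2})=\mathbb E_uF(u,u+w,u)=\mathbb E_u\big[F(u,0,u)+F(0,u+w,0)-F(0,0,0)\big]+O(\sigma).$$
The last expectation does not depend on $w$, while a random $w$ resamples $\xi_i$. By (2) and the Efron–Stein inequality, $\operatorname{Var}\bar\varphi=O(\ell^3\Delta)$. By (7), the variance of $\varphi$ over affine colorings is $O(\Delta')$.

Finally, consider part 1 of a random partition. After shifting $\chi$, we may assume that its colors are $(u_1,u_2,0)$. By (A) and (4),
$$F(u_1,u_2,0)=F(0,u_2,0)+h(\chi-u_1,U_1)-h(\chi,U_1)+O(\sigma).$$
If the split has type $(j,i)$ with $i\ge1$, then $F(0,u_2,0)$ is the value of $\varphi$ at a uniform affine coloring. If $i=0$, then $U_2$ is also a uniform prefix cube, and the same argument gives
$$F(0,u_2,0)=\varphi(\chi)+h(\chi-u_2,U_2)-h(\chi,U_2)+O(\sigma).$$
In either case, (2) and (7) show that $f_1(A^1)$ differs from the constant $\mathbb E_\chi\varphi(\chi)$ by $O(\Delta')$ in mean square. □

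*Proof of Theorem 4.1.* Choose $\lambda=\Omega(\ell^{-5})$, with $\lambda\le1$, so that Lemma 4.2 gives $\lambda\sum_v\operatorname{Var}f_v\le\Delta+2^{-\ell}$. We first show that nonnegative functions $g_1,\dots,g_c$ with positive $\mu$-means satisfy
$$\mathbb E_{D\sim\mu_c}\min_{A^1,\dots,A^c}\Big\{\lambda\big\|D\setminus\textstyle\bigcup_vA^v\big\|+\displaystyle\sum_v\ln\frac1{g_v(A^v)}\Big\}\le\sum_v\ln\frac1{\mathbb E_\mu g_v}+\lambda2^{-\ell}.\tag{8}$$

Scale each $g_v$ to have maximum 1, and put $f_v=\min\{1,\lambda^{-1}\ln(1/g_v)\}$. The minimum in (8) is at most $\lambda$, as is seen by choosing maximizers of the $g_v$. Hence the truncation does not affect it, and it equals $\lambda\psi(D)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\ln\mathbb Eg_v\le\ln\mathbb Ee^{-\lambda f_v}\le-\lambda\,\mathbb Ef_v+\lambda^2\operatorname{Var}f_v .$$
Summing over $v$ gives $\sum_v\ln\mathbb Eg_v\le-\lambda\,\mathbb E\psi+\lambda2^{-\ell}$, which is (8).

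Now reveal the $t$ coordinates of $D$ in order, and build $c$ sequences. At each step, let $g_v(A)$ be the conditional measure of $S$ given the $v$th sequence so far, followed by $A$. Extend the sequences by a minimizer in (8).

Consider $\lambda$ times the accumulated cost, plus the sum of the negative logarithms of the $c$ conditional measures. This starts at $c\ln(1/\alpha)$, and its expectation grows by at most $\lambda2^{-\ell}$ per step. The conditional measures stay positive, so the completed sequences belong to $S$. Dividing by $\lambda$ proves the theorem. □

## 5. The Reduction

**5.1. Introduction.** Each vertex of our hypergraph is a statement about closed assignments. In the YES case, one assignment makes only about a $1/k$ fraction of these statements true. An edge is a set of at most $k$ statements of which one must always hold.

In the NO case we must find an edge inside any dense set of vertices. Theorem 4.1 gives $k$ statements that cover all possibilities except a remainder of very small cost. Proposition 3.2 lets the reserves cover that remainder. However, the proposition needs the set of available reserves to be independent of the deck. We therefore arrange the $k$ statements so that no deck occurs in all of them.

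Several ingredients have precedents. Using a further vertex to cover what the others leave over is central to [DGKR]. Replacing the long code by a much smaller family is the theme of [BGH+]. The passage from (8) to $t$ coordinates is the tensorization method of Marton [Mar] and Talagrand [T2], in a dual form like that of [BG]. The potential in Proposition 3.1 is modeled on the inductions of [T1].

**5.2. The Hypergraph.** Let $k=k_1k_2k_3$ with every $k_i\ge4$, and use the parameters of Section 3.2. A *content for slot $i$* is a subset of $[t]\times\Omega$ drawn from the distribution $\mu^t$ of Section 4, with $M=k_i$.

A *statement* is a tuple
$$(s_1,s_2,s_3,\;A_1,A_2,A_3,\;W),$$
where each $s_i$ is a deck, $A_i$ is a content for slot $i$, and $W$ is a reserve. Statements carry the product measure. A statement is *true* under an assignment if at least one of the following holds:

- (T1) One of its decks has no pointer.
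- (T2) For every $i$, the pointer of $s_i$ lies in $A_i$.
- (T3) Some voucher of $W$ is true.

A *vertex* is a statement together with a choice of seeds generating its contents. Thus a uniform vertex gives a statement with the product measure. A set of at most $k$ vertices is an *edge* if every closed assignment makes at least one of their statements true.

**5.3. The Main Results.**

**THEOREM 5.1.** *Let $k$ be admissible and let $L\ge10$ be an integer. There is a $\zeta>0$ such that the following holds for every $\beta>0$. Let $G$ be an instance of $BE(\zeta,\beta)$, and let $q\ge\log|G|$ be a power of two that is sufficiently large in terms of $k,L,\beta$. Then the hypergraph above has $N\le2^{q^{L+7}}$ vertices and can be constructed in time $2^{O(q^{L+7})}$. Moreover:*

1. *In the YES case it has a vertex cover of size at most $(1/k+q^{8-L})N$.*
2. *In the NO case every vertex cover has size at least $(1-q^{-L})N$.*

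We verify the size and time here. The two cases are proved in Sections 5.4 and 5.5.

A vertex contains $O(q^{L+5})$ atoms and units, each described by $O(q\log q)$ bits, together with $3t$ seeds of $O(\log q)$ bits. This bounds $N$. To test a candidate edge, enumerate the assignments to the atoms and units occurring in it that respect $\to$. Each extends to a closed assignment by making all other atoms false and all other units true. The test therefore takes time $2^{O(q^{L+5})}$.

**THEOREM 5.2.** *Fix $k$ and $b$ with $k-b+1$ admissible, and fix $\varepsilon\in(0,1)$. Suppose that a polynomial-time algorithm approximates $ILP(k,b)$ within*
$$k-b+1-(\log m)^{-1+\varepsilon}$$
*for all large $m$. Then $\mathrm{NP}\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{\nu^\gamma})$, where $\nu$ is the input length. For a bounded-error randomized algorithm, the same holds with* BPTIME *in place of* DTIME.

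*Proof.* Put $k'=k-b+1$ and $L=\lceil17/\varepsilon\rceil$. Let $\zeta$ be given by Theorem 5.1 for $k'$ and $L$. Fix $\gamma>0$ and apply Theorem 2.1 to a formula of size $\nu$. Then apply Theorem 5.1 with $q=\Theta(\nu^\gamma)$.

Write one inequality for each edge. As in Proposition 3.2 of [PSW], add the same $b-1$ new variables to every inequality and raise the right-hand sides to $b$. The optimum does not decrease, and it grows by at most $b-1$. For large $q$, the ratio between the NO and YES bounds is at least
$$\frac{1-q^{-L}}{1/k'+2q^{8-L}}>k'-q^{9-L}.$$
Also $m\le2^{q^{L+8}}$ and $(L+8)(1-\varepsilon)\le L-9$. So the algorithm has ratio at most $k'-q^{9-L}$, and it distinguishes the two cases. (Instances with bounded $m$ are solved exactly.)

The total time is $2^{O(\nu^{\gamma(L+8)})}$. Since $L$ does not depend on $\gamma$, the conclusion follows. □

**REMARK.** For $b=1$, short edges can be padded with private vertices without changing the optimum. The theorem therefore applies to unweighted $k$-uniform hypergraphs with $k$ admissible. It also holds with $m$ replaced by the number of vertices.

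**5.4. The YES Case.** Take the closed assignment of Proposition 3.1. By the definition of an edge, the true vertices form a cover. We bound their density.

A random card fires with probability
$$p^L\big(qp(1-p)^{q-1}\big)^L\ge e^{-L}q^{-L-2}.$$
Since $t=q^{L+3}$, condition (T1) has probability at most $3\exp(-e^{-L}q)$.

Given the three pointers, (T2) has probability exactly $1/(k_1k_2k_3)=1/k$.

A voucher of level $j$ is true with probability at most
$$k^Lq^{-(1-1/L)(L+j)}\le k^Lq^{2-L-j}.$$
A reserve has $q^{5+j}$ such vouchers, so (T3) has probability at most $(L+1)k^Lq^{7-L}$.

For large $q$, the sum of these three bounds is at most $1/k+q^{8-L}$. □

**5.5. The NO Case.** Put $\delta=q^{-L}$. We show that every vertex set of density at least $\delta$ contains an edge. The statements of such a set form a set $J$ of measure at least $\delta$. It suffices to find $k$ members of $J$, not necessarily distinct, such that every closed assignment makes one of them true.

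Let $J'$ consist of the tuples $(s_1,s_2,s_3,A_1,A_2,A_3)$ that are completed to a member of $J$ by at least a $\delta/2$ fraction of reserves. Then $J'$ has measure at least $\delta/2$. Let $T$ consist of the triples of decks over which the section of $J'$ has measure at least $\delta/4$. Then $T$ has density at least $\delta/4$.

*Six decks and eight cells.* Choose six random decks $s_1,s_2,s_3,s_1',s_2',s_3'$. A *cell* is a vector $z\in\{0,1\}^3$. In slot $i$, the cell $z$ *uses* the deck $s'_i$ if
$$(z_{i+1},z_{i+2})=(1,0)\qquad\text{(indices modulo 3)},\tag{9}$$
and it uses $s_i$ otherwise. Condition (9) holds for at most one $i$, and it does not involve $z_i$.

Let $\mathcal E$ be the event that every cell uses a triple in $T$. By three applications of the Cauchy–Schwarz inequality, all eight triples in $\{s_1,s_1'\}\times\{s_2,s_2'\}\times\{s_3,s_3'\}$ lie in $T$ with probability at least $(\delta/4)^8$. Hence $\mathbb P(\mathcal E)\ge(\delta/4)^8$.

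Write $k_i=c_i^0+c_i^1$ with both terms at least 2. For each deck $s\in\{s_i,s'_i\}$, independently draw $t$ partitions as in Section 4, with $M=k_i$. Let $D^0(s)\subseteq[t]\times\Omega$ be formed by the first $c_i^0$ parts of each partition, and let $D^1(s)$ be its complement. For $y\in\{0,1\}$, the set $D^y(s)$ has law $\mu_c^{\,t}$ with $c=c_i^y$.

*A tree for each cell.* Suppose that the cell $z$ uses a triple in $T$. We build a tree of depth three. A node at depth $i$ carries contents $A_1,\dots,A_i$. We maintain that the section of $J'$ over the three decks and these contents has measure at least $\delta/2^{i+2}$. This holds at the root.

Consider a node at depth $i-1$. Let $S$ be the set of contents $A_i$ that maintain this condition. By averaging, $S$ has measure at least $\delta/2^{i+2}\ge\delta/32$. Let $s$ be the deck that $z$ uses in slot $i$, and put $c=c_i^{z_i}$. Choose $A^1,\dots,A^c\in S$ to minimize the cost of the *gap*
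$$D^{z_i}(s)\setminus(A^1\cup\dots\cup A^c),$$
breaking ties by a fixed rule. These contents define the $c$ children of the node. We say that this gap *belongs to* $s$.

Every terminal node gives a member of $J'$. On $\mathcal E$, the eight trees have
$$\sum_z\prod_ic_i^{z_i}=k_1k_2k_3=k$$
terminal nodes in total, and fewer than $k$ internal nodes.

Condition on six decks for which $\mathcal E$ holds. The set $S$ at a node depends only on the partitions of earlier slots, so it is independent of $D^{z_i}(s)$. By Theorem 4.1, each gap has expected cost at most
$$O(\ell^5\ln(32/\delta))+t2^{-\ell}=O(\log^6q)+q^3 .$$
By Markov's inequality, with conditional probability at least $1/2$,
$$\text{the total cost of all gaps is at most }q^4.\tag{10}$$

*A guardian for each deck.* In advance, assign to the six decks six distinct terminal nodes, called their *guardians*. The guardian of $s_i$ lies in a cell that uses $s'_i$. The guardians of the primed decks lie in the cell $(0,0,0)$. No deck is used by the cell of its guardian.

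Let $S(s)$ be the set of reserves that complete the guardian of $s$ to a member of $J$. If the guardian's tree is undefined, let $S(s)$ be the set of all reserves. This set has density at least $\delta/2$. It depends only on the three decks of the guardian's cell and their partitions, so it is independent of $s$.

By Proposition 3.2, except with probability $6q^{-9L}$, each of the six decks $s$ satisfies the following:
$$\text{every list drawn from }s\text{ is served by some member of }S(s).\tag{11}$$
For large $q$ we have $\frac12(\delta/4)^8>6q^{-9L}$. Fix an outcome in which $\mathcal E$, (10), and (11) all hold.

*Choosing the reserves.* Fix one of the six decks, $s$. Suppose that some gap belonging to $s$ is nonempty at a given card. For each such gap, take the smallest prefix cube containing its part at this card. There are fewer than $k$ of these cubes. Let $d$ be their least depth, and put $j=\lfloor d/\log q\rfloor$.

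Each of the cubes fixes the first $j$ blocks. Form a request of level $j$ of this card whose positions in row $i$ include the $i$th blocks of all these cubes, for every $i\le j$.

This card contributes at least $2^{-d}>q^{-j-1}$ to the total cost. By (10), at most $q^{5+j}$ cards of $s$ produce requests of level $j$. The requests therefore fit into a list drawn from $s$. Using (11), give the guardian of $s$ a reserve in $S(s)$ that serves this list.

Complete every other terminal node to a member of $J$ arbitrarily. We now have $k$ statements in $J$.

*The statements form an edge.* Take any closed assignment. Each of the six decks is used by some cell. So if a deck has no pointer, one of the statements is true by (T1). Assume that all six have pointers.

Suppose that the pointer $(j,x)$ of a deck $s$ lies in a gap belonging to $s$. Card $j$ fires at $x$, so in its request all gate atoms are true and each group contains a true atom. Since the assignment is closed, the voucher serving this request is true. The guardian of $s$ is then true by (T3).

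It remains to consider the case in which no pointer lies in a gap belonging to its deck. Define bits $y_i$ and $y'_i$ by requiring that the pointer of $s_i$ lie in $D^{y_i}(s_i)$ and that the pointer of $s'_i$ lie in $D^{y'_i}(s'_i)$.

If $y=(y_1,y_2,y_3)$ satisfies (9) for no $i$, let $z=y$. If it satisfies (9) for some $i$, obtain $z$ from $y$ by replacing $y_i$ with $y'_i$. Then $z$ still satisfies (9) for that same $i$. In both cases, for each slot $i$, the deck $s$ that $z$ uses in that slot has its pointer in $D^{z_i}(s)$.

Descend the tree of $z$. At each node the relevant pointer lies in $D^{z_i}(s)$ and outside the gap, so it lies in the content of some child. We reach a terminal node whose statement is true by (T2).

This completes the proof of Theorem 5.1. □

**5.6. Final Remarks.**

1. Admissibility is used to divide each of the three slots into two sides with at least two parts on each side. Our proof does not cover values of $k-b+1$ below 64, or other inadmissible values such as primes. In particular, it leaves open the best saving for 3-uniform hypergraphs.

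2. The subexponential assumption enters only through Theorem 2.1. With $q=\Theta(\log|G|)$, Theorem 5.1 is a quasi-polynomial reduction. Any NP-hardness proof for $BE(\zeta,\beta)$, for every $\zeta>0$ and a suitable constant $\beta$, would give the same lower bound assuming only that NP has no quasi-polynomial algorithms.

3. For admissible $k-b+1$, our result determines the exponent of $\log m$ in the saving. It does not decide whether Halperin's factor $\log\log m$ is optimal.
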